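# Eigenfunctions versus Neurons: The Resolution of Intrinsic Neural Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** An intrinsic neural field feeds the first $d$ Laplace–Beltrami eigenfunctions of a shape into a ReLU network of width $m$. Experiments suggest that $d$ matters more than the size of the network. We ask what an eigenfunction is worth in neurons, and determine the exchange rate on every closed $n$-manifold. For textures of any smoothness $s$, the two resources multiply. One hidden layer attains the error $(md)^{-s/n}$, which a linear expansion reaches only with about $md$ eigenfunctions. At every fixed depth of at least three, the optimal error has the exact order $(m(d+m)\log m)^{-s/n}$. The reason is that a single neuron can draw a number of bumps proportional to $d$, each compactly supported and far smaller than the shortest input wavelength. For fields that tolerate polynomially small errors in the eigenfunctions, we also find two limits of this effect. Along a sharp edge, only $d^{1-1/n}$ eigenfunctions count, and depth amplifies the neurons but not the eigenfunctions.

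| Target | Hidden layers $L$ | Optimal worst-case error |
|---|---|---|
| $C^s$ texture | $1$ | $(md)^{-s/n}$, up to a power of $\log m$ |
| $C^s$ texture | fixed, $\ge3$ | $\asymp(m(d+m)\log m)^{-s/n}$ |
| Jump across a $C^s$ edge | fixed, $\ge5$ | $\asymp(m(d^{1-1/n}+m)\log m)^{-s/(n-1)}$ |
| $C^s$ texture | growing | $(md+m^2L^2)^{-s/n}$, up to logarithms |

*Table 1. Overview of the results. No relation between $d$ and $m$ is assumed. The last two rows concern fields with polynomial tolerance (Definition 1).*

## 1 Introduction

Koestler et al. [7] represent a texture on a manifold by composing Laplace–Beltrami eigenfunctions with a multilayer perceptron (MLP). The resulting field is invariant under isometries and can show much finer detail than its inputs. Its cost has two parts: the $d$ eigenfunctions, and a network of width $m$ and depth $L$.

From an ablation study, they conclude that the first part matters more than the second [7, Table 2]. Approximation theory has so far described only the two extremes. A linear combination of $d$ eigenfunctions approximates a $C^s$ texture to within $d^{-s/n}$. A sufficiently deep network on a fixed input reaches $(mL)^{-2s/n}$. These results do not say whether the resources add or multiply. Counting parameters suggests a product, since the first layer has $md$ weights. However, each neuron in that layer sees only one band-limited function, and it is not clear that its $d$ weights can be spent on detail below the wavelength.

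We show that they can, and we determine when this helps. Our **contributions** are:

- We prove a **product law** for one hidden layer, valid for every smoothness and every closed manifold.
- We find the **exact order of the error at fixed depth**, including its logarithmic factor, jointly in $d$ and $m$.
- We show that **edges have a different exchange rate**. On a surface, $d$ is replaced by $\sqrt d$, so width is the better use of a parameter budget.
- We show that **depth does not multiply the eigenfunctions** if the field must tolerate small errors in them.

Section 3 fixes the setting. Section 4 treats smooth textures, and Section 5 treats edges and growing depth. Three auxiliary estimates are proved in the supplementary material.

## 2 Related Work

**Embeddings for neural fields.** Tancik et al. [16, App. A.2] observe that deeper networks need fewer Fourier features, and explain this by a spreading of frequencies in the neural tangent kernel. Zheng et al. [20] trade a richer encoding against depth. Bates [2] bounds the number of eigenfunctions that embed a manifold, which gives universality. These works do not give approximation rates in terms of both the embedding and the network.

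**Approximation by ReLU networks.** On a domain in $\mathbb R^n$, one hidden layer attains $m^{-s/n}$ for $s\le(n+3)/2$ [11,18]. On raw coordinates, no network of fixed depth $L$ beats $m^{-2L}$ on a nonlinear $C^2$ function [19]. For deep networks, Shen et al. [15] obtain $(m^2L^2\log m)^{-s/n}$ when $s\le1$, and Yang [17], improving [9], obtains $(mL)^{-2s/n}$ for all $s$. There are related results for fixed embedded manifolds [4] and for functions with edges [14]. In all of them the input dimension is fixed. Combined with spectral approximation, they give the sum $d+m^2$ at fixed depth, up to logarithms. To our knowledge the mixed terms $md$ and $md^{1-1/n}$ are new.

**Memorization.** The closest precedent for a product law is Baum's construction [3], in which a few neurons handle $d$ data points at once. Montanari and Zhong [12] prove a similar threshold for isotropic random data in high dimension. These results concern finitely many points. We must control the network on an entire low-dimensional manifold.

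**Borrowed techniques.** Local Taylor expansions and a shared codebook of remainders come from Yarotsky [19]. Storing $m^2$ numbers between two layers is standard [15], as are lower bounds by VC dimension [10,19]. Band-limited interpolation on separated subsets of a manifold is studied in [13]. Lemma 2 is related to the classical fact that maxima and minima of polynomials form a ring [6].

## 3 Background

Throughout, $\mathcal M$ is a closed, connected, smooth Riemannian manifold of dimension $n$. Constants $c,C$, and those implicit in $\lesssim$ and $\asymp$, never depend on $d$, $m$ or the individual target. All statements assume $d\ge d_0$ and $m\ge m_0$ for sufficiently large constants $d_0,m_0$. These depend in particular on $\mathcal M$ and on the smoothness $s$.

### 3.1 The Laplace–Beltrami Operator

Let $\Delta\phi_i=\lambda_i\phi_i$, with $0=\lambda_0<\lambda_1\le\cdots$ and orthonormal $\phi_i$. Put
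$$\gamma=(\phi_1,\dots,\phi_d),\qquad E_d=\operatorname{span}(1,\phi_1,\dots,\phi_d),\qquad \omega=\sqrt{\lambda_d}.$$
Weyl's law and its local version give $\omega\asymp d^{1/n}$ and $|\gamma|\lesssim\sqrt d$.

For $s>0$, the space $C^s$ consists of functions whose derivatives of order $\lceil s\rceil-1$ are Hölder with exponent $s+1-\lceil s\rceil$. We use the following standard estimates, derived in Section A.

**Lemma 1.** *There is a linear operator $S$ with range in $E_d$ such that*
$$\|\nabla^j(f-Sf)\|_\infty\le C_\ell\,\omega^{j-2\ell}\|f\|_{C^{2\ell}}\qquad(j<2\ell).\tag{1}$$
*If $\|f\|_{C^s}\le1$, there is $u\in E_d$ with $\|f-u\|_\infty\lesssim\omega^{-s}$ and $\|f-u\|_{C^s}\lesssim1$.*

### 3.2 Networks and Textures

Let $\sigma(t)=\max(t,0)$. An MLP $h_\theta$ of depth $L$ and width $m$ has $L$ hidden ReLU layers of at most $m$ neurons each, and a scalar affine output. An *intrinsic neural field* is a function $h_\theta\circ\gamma$ [7]. The inputs of its first-layer neurons are arbitrary elements of $E_d$. A value $t$ can be carried through a layer as $\sigma(t)-\sigma(-t)$.

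We consider two classes of textures. The first is the unit ball $\mathcal H^s$ of $C^s(\mathcal M)$. For the second, let $n\ge2$ and $s>1$, and fix a sufficiently large constant $C_0$. An *edge function* is a function $g$ with
$$\|g\|_{C^s}\le C_0,\qquad |g|+|\nabla g|\ge1.$$
Let $\mathcal J^s$ be the set of indicators $\mathbf 1_{\{g>0\}}$ of edge functions. The edge $Z=\{g=0\}$ is covered by boundedly many graphs of bounded $C^s$ norm. Following the gradient shows that
$$\operatorname{dist}(\mathbf p,Z)\le2|g(\mathbf p)|\quad\text{if }|g(\mathbf p)|\le\tfrac12.\tag{2}$$

We quote three results.

- **VC dimension** [1]. A ReLU architecture with $W$ parameters, $U\ge3$ neurons and depth $L$ has VC dimension $O(WL\log U)$.
- **Entropy** [8]. For $q\ge2$, a ball of $C^s$ on a cube in $\mathbb R^k$ is covered by $q$ sets of uniform diameter $O((\log q)^{-s/k})$.
- **Deep approximation** [17, Thm. 2.1]. For sufficiently large $m$ and $L$, every element of a ball of $C^s$ on a cube in $\mathbb R^n$ is uniformly within $O((mL)^{-2s/n})$ of an MLP of width $m$ and depth $L$.

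## 4 The Resolution of Intrinsic Neural Fields

Eigenfunctions are computed numerically, and a field should survive a change of discretization. We therefore allow a tolerance in the embedding.

**Definition 1 (Approximation error).** For a class $\mathcal K$ of textures and a tolerance $\tau\ge0$, put
$$\operatorname{err}_p(\mathcal K)=\sup_{f\in\mathcal K}\ \inf_\theta\ \sup_{\tilde\gamma}\ \|f-h_\theta\circ\tilde\gamma\|_p .$$
Here $h_\theta$ has width $m$, depth $L$ and unrestricted weights, and $\tilde\gamma:\mathcal M\to\mathbb R^d$ ranges over measurable maps with $|\tilde\gamma-\gamma|\le\tau$ everywhere.

For $\tau=0$ this is the usual approximation error. Below, $B$ is any sufficiently large constant.

**Theorem 1.** *Fix $s>0$, $1\le p\le\infty$ and $L$, and let $0\le\tau\le(md)^{-B}$.*

*(a) If $L=1$, then*
$$(md\log m)^{-s/n}\lesssim\operatorname{err}_p(\mathcal H^s)\lesssim(md)^{-s/n}.$$

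*(b) If $L\ge3$, or if $L=2$ and $m\le d$, then*
$$\operatorname{err}_p(\mathcal H^s)\asymp\big(m(d+m)\log m\big)^{-s/n}.$$

The idea is to divide $\mathcal M$ into about $d$ regions of wavelength size, and each region into $m$ cells. One neuron serves one cell in every region. Its input is positive only near those cells, so the ReLU removes the tails that every band-limited function has.

### 4.1 One Neuron, Many Bumps

Call a nonconstant polynomial $P$ on $\mathbb R^n$ a *cap* if its top-degree homogeneous part is negative away from the origin. Then $\sigma(P)$ has compact support. Let $\mathcal B$ be the linear span of these functions. It is translation invariant and contains the *plateaus*
$$\beta_R(y)=\sigma(2-|y|^2/R^2)-\sigma(1-|y|^2/R^2).$$
A plateau takes values in $[0,1]$, equals $1$ for $|y|\le R$, and vanishes for $|y|\ge\sqrt2R$.

**Lemma 2.** *The space $\mathcal B$ is closed under products and under multiplication by polynomials. It contains a function $\psi\ge0$ with $\sum_{z\in\mathbb Z^n}\psi(\cdot-z)=1$.*

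*Proof.* Let $P$ be a cap and $Q$ a polynomial. Choose $V=C(1+|y|^2)^\ell$ with $2\ell>\deg Q$ and $V+Q>0$. Then $PV$ and $P(V+Q)$ are caps, and
$$Q\,\sigma(P)=\sigma(P(V+Q))-\sigma(PV).$$
If $P$ and $Q$ are both caps, so is $-PQ$, and
$$2\sigma(P)\sigma(Q)=\sigma(-PQ)+Q\,\sigma(P)+P\,\sigma(Q).$$
This proves the closure properties.

Order $\mathbb Z^n$ lexicographically, let $\beta=\beta_{\sqrt n}$, and put
$$\psi(y)=\beta(y)\prod_{z<0}\big(1-\beta(y-z)\big).$$
Only finitely many factors differ from $1$ on the support of $\beta$, so $\psi\in\mathcal B$. The sum of its translates telescopes to $1-\prod_z(1-\beta(y-z))=1$. ∎

In the next two lemmas, the set $X$ lies in a fixed compact part of a chart. We identify points with their coordinates and extend compactly supported functions by zero. For a cell size $\varepsilon$, write $y_x=(\cdot-x)/\varepsilon$.

**Lemma 3.** *For every cap $P$ and integer $A\ge1$ there are constants $\kappa,\delta_0>0$ with the following property. Let $r=\kappa/\omega$ and $\varepsilon=\delta r$, where $0<\delta\le\delta_0$. For every $r$-separated set $X$ and all $t_x\in[1,2]$, there is $u\in E_d$ with*
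$$\Big\|\sigma(u)-\sum_{x\in X}t_x\,\sigma(P(y_x))\Big\|_\infty\lesssim\delta^A,\qquad \|u\|_\infty\lesssim\delta^{-\deg P}.$$

*Proof.* Let $D=\deg P$, $K=D+A$ and $z_x=(\cdot-x)/r$. Set $\|G\|_{j,r}=\max_{i\le j}r^i\|\nabla^iG\|_\infty$. We choose $\kappa$ large and then $d_0$ so large that $r$ is small. The constants in this proof do not depend on $\kappa$ or $X$. By (1),
$$\|G-SG\|_{K,r}\le C\kappa^{-K}\|G\|_{2K,r}.\tag{3}$$

Let $J$ send a function to its Taylor polynomials of degree less than $K$ at the points $x\in X$, written in the variables $z_x$. Measure such a family by its largest coefficient. Fix a smooth cutoff $0\le\chi\le1$ that is supported in $|z|<1/2$ and equals $1$ for $|z|\le1/4$. Let $T$ send a family $(Q_x)$ to $\sum_x\chi(z_x)Q_x(z_x)$. The supports are disjoint, so $JT=I$. Moreover, $J$ is bounded for $\|\cdot\|_{K,r}$, and $T$ is bounded into $\|\cdot\|_{2K,r}$. By (3), $\|I-JST\|\le1/2$ for large $\kappa$.

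The polynomial $P_\delta(z)=\delta^DP(z/\delta)$ has bounded coefficients. Define
$$G=-1+\sum_x\chi(z_x)\big(1+t_xP_\delta(z_x)\big),\qquad v=SG+ST(JST)^{-1}J(G-SG).$$
Then $v\in E_d$, $Jv=JG$ and $\|v-G\|_{K,r}\le C\kappa^{-K}$. Taylor's theorem gives
$$|v-G|\le C\kappa^{-K}|z_x|^K\qquad\text{for }|z_x|\le1/2.\tag{4}$$

Choose $R\ge1$ and $0<c\le1$ such that $P(y)\le-c|y|^D$ for $|y|\ge R$, and let $\delta_0=1/(4R)$. There are three regions.

- Outside all the balls $|z_x|\le1/2$ we have $G=-1$, so $v<0$.
- For $R\delta\le|z_x|\le1/2$, the value of $G$ is a convex combination of $-1$ and $t_xP_\delta(z_x)$. Hence $G\le-c|z_x|^D$, and $v<0$ by (4) for large $\kappa$.
- For $|z_x|\le R\delta$, inequality (4) gives $|\delta^{-D}v-t_xP(y_x)|\lesssim\delta^A$.

The target sum vanishes in the first two regions. Take $u=\delta^{-D}v$. ∎

Let $1\le k\le n$. Call $X\subset\varepsilon\mathbb Z^n$ *$k$-dimensional* if, for all $\varepsilon\le\rho\le1$, it can be covered by $C\rho^{-k}$ balls of radius $\rho$, and every such ball contains at most $C(\rho/\varepsilon)^k$ of its points. For a fixed $b\in\mathcal B$, a *table* is a function $\sum_{x\in X}t_x\,b(y_x)$ with $|t_x|\le1$.

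**Lemma 4.** *Fix $A>0$ and let $X$ be $k$-dimensional. Every table is uniformly within $O(m^{-A})$ of a field of width $O(m)$ that has*

*(i) depth one, if $\varepsilon=\omega^{-1}m^{-1/k}$;*

*(ii) depth two, if $\varepsilon=m^{-2/k}$.*

*Proof.* By linearity, assume that $b=\sigma(P)$ and $t_x\in[1,2]$.

(i) Use Lemma 3 with an exponent of at least $k(A+1)$. Each point of $X$ has $O(m)$ others within distance $r$. Greedy coloring therefore splits $X$ into $O(m)$ classes that are $r$-separated. One neuron handles each class with error $O(m^{-A-1})$.

(ii) Let $\rho=m^{-1/k}$. The set $X$ meets $O(m)$ cubes $Q$ of a grid of side $\rho$. Let $c_Q$ be the center of $Q$, and put $w_Q=(\cdot-c_Q)/\rho$ and $\beta=\beta_{\sqrt n}$. By Lemma 2, the functions
$$\beta(w_Q)\,w_Q^\alpha,\qquad|\alpha|\le\deg P,\tag{5}$$
are rescaled copies of finitely many elements of $\mathcal B$. Apply Lemma 3 to the single point $c_Q$, using only the first $d_0$ eigenfunctions. For any fixed $A'$, it approximates each function (5) within $O(m^{-A'})$ by $O(1)$ neurons. These neurons form the first layer.

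Split $X$ into $O(m)$ classes that are $4\sqrt n\rho$-separated, and let $Q(x)$ be the cube containing $x$. Within a class $X'$, the functions $\beta(w_{Q(x)})$ have disjoint supports. For large $m$, each equals $1$ wherever $P(y_x)>0$. Hence
$$\sum_{x\in X'}t_x\,\sigma(P(y_x))=\sigma\Big(\sum_{x\in X'}t_x\,\beta(w_{Q(x)})P(y_x)\Big).$$
The argument on the right is a linear combination of the functions (5), with coefficients $O(m^{\deg P/k})$. So one second-layer neuron handles the class. The total error is $O(m^{2+\deg P/k-A'})$, and we choose $A'$ large. ∎

### 4.2 Upper Bounds

We prove the upper bound in a form that also serves for edges. Put
$$N_k=m\,(d^{k/n}+m)\log m.$$

**Proposition 1.** *Let either $k=n$, $g\in\mathcal H^s$ and $Z=\mathcal M$, or $k=n-1$, $g$ an edge function and $Z=\{g=0\}$. There is a field $F$ of width $O(m)$ and depth three such that*
$$|F-g|\lesssim N_k^{-s/k}\quad\text{within distance }cN_k^{-1/k}\text{ of }Z.$$
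*Depth two suffices if $m\le d^{k/n}$. For $k=n$, depth one gives the uniform error $O((md)^{-s/n})$. All weights are bounded by a fixed power of $md$.*

*Proof.* **Step 1: choice of scale.** If $m\le d^{k/n}$, and always for the claim about depth one, let $\varepsilon=\omega^{-1}m^{-1/k}$ and write $g=u+e$ with $u$ from Lemma 1. Otherwise let $\varepsilon=m^{-2/k}$, $u=0$ and $e=g$. In both cases
$$\|e\|_{C^s}\lesssim1,\qquad\|e\|_\infty\lesssim m^{2s/k}\varepsilon^s.$$
Two neurons compute $u$. By a fixed partition of unity, we may assume that $e$ is supported in a compact part of one chart.

**Step 2: Taylor polynomials.** Let $Z_\varepsilon$ be the $\varepsilon$-neighborhood of $Z$. Let $X$ consist of the $x\in\varepsilon\mathbb Z^n$ for which the support of $\psi(y_x)$ meets $Z_\varepsilon\cap\operatorname{supp}e$. This set is $k$-dimensional. Taylor expansion gives
$$e(x+\varepsilon y)=T_x(y)+\varepsilon^sR_x(y),$$
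where $\deg T_x<s$ and $R_x$ has bounded $C^s$ norm on each fixed cube. On $Z_\varepsilon$,
$$e=\sum_{x\in X}\psi(y_x)T_x(y_x)+\varepsilon^s\sum_{x\in X}\psi(y_x)R_x(y_x).\tag{6}$$
The coefficients of $T_x$ are $O(m^{2s/k}\varepsilon^s)$. Up to this factor, the first sum consists of boundedly many tables, by Lemma 2. Lemma 4 computes it within $O(\varepsilon^s/m)$. The second term is $O(\varepsilon^s)$, and dropping it proves the claim about depth one.

**Step 3: a codebook for the remainders.** Fix a cube $Y\supset\operatorname{supp}\psi$. Put
$$\alpha=\min(s,1),\qquad\mu=\frac{\alpha}{4n+12},\qquad q=\lceil m^\mu\rceil,\qquad\eta=(\log m)^{-1/k}.$$
We claim that there are functions $H_1,\dots,H_q$, chosen among the $R_x$, and indices $i(x)$ such that
$$|R_x(y)-H_{i(x)}(y)|\lesssim\eta^s\quad\text{if }y\in Y\text{ and }\operatorname{dist}(x+\varepsilon y,Z)\le\varepsilon\eta.\tag{7}$$
For $k=n$, this is the entropy bound.

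For $k=n-1$, the rescaled edge near $Y$ lies within $O(\varepsilon^{\min(s,2)-1})=O(\eta)$ of a hyperplane. The points $y$ in (7) therefore lie in a slab of thickness $O(\eta)$, which can be chosen from a fixed list of $O(\eta^{-n})$ slabs. Expand $R_x$ in the direction normal to the slab, with remainder $O(\eta^s)$. The coefficient of order $j<s$ is a bounded $C^{s-j}$ function of $k$ variables. By the entropy bound, it is specified within $O(\eta^{s-j})$ by one of at most $q^{1/(2\lceil s\rceil)}$ labels. There are at most $q$ combinations of a slab and labels. Choosing one $R_x$ for each combination that occurs proves (7).

**Step 4: decoding.** Define $H(y,i/q)=H_i(y)$ on $Y$, interpolate linearly in the second variable, and extend to $\mathbb R^{n+1}$ by nearest-point projection. Put $\Phi(w,y,t)=wH(y,t)$. Let $\beta$ be a plateau that equals $1$ on $Y$. Split $X$ into $O(1)$ classes within which the $\beta(y_x)$ have disjoint supports. Summing over one class, we have
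$$\sum_x\psi(y_x)H_{i(x)}(y_x)=\Phi\Big(\sum_x\psi(y_x),\ \sum_x\beta(y_x)y_x,\ \sum_x\beta(y_x)\frac{i(x)}q\Big).$$
The $n+2$ arguments are tables with bounded values, and Lemma 4 computes them within $O(1/m)$. On any fixed box, $\Phi$ is bounded and $\alpha$-Hölder with constant $O(q)$. By Lemma 7 in Section C, one more hidden layer of width $O(m)$ approximates $\Phi$ within $O(qm^{-2\mu})$. The combined error is $O(m^{-\mu})$, which is $O(\eta^s)$.

Together with (6) and (7), this gives the error $O((\varepsilon\eta)^s)$ within distance $\varepsilon\eta$ of $Z$. By the choice of scale, $\varepsilon\eta\asymp N_k^{-1/k}$.

Finally, the coefficients of any $v\in E_d$ are $O(\|v\|_\infty)$. The bounds in Lemmas 3, 4 and 7 thus show that all weights are polynomial in $md$. ∎

Replacing $m$ by a small constant multiple of $m$ makes the width at most $m$. An MLP of fixed depth with polynomial weights has a polynomial Lipschitz constant. So a tolerance of $(md)^{-B}$ does not change the order of the error. This proves the upper bounds in Theorem 1.

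### 4.3 Lower Bounds

**Lemma 5.** *Let $\mathcal P\subset\{\pm1\}^N$ with $\log|\mathcal P|\le N/8$. A uniformly random $\xi\in\{\pm1\}^N$ has expected Hamming distance at least $N/4$ from $\mathcal P$.*

*Proof.* The sub-Gaussian maximal inequality gives $\mathbb E\max_{\pi\in\mathcal P}\langle\xi,\pi\rangle\le\sqrt{2N\log|\mathcal P|}\le N/2$. The distance from $\xi$ to $\pi$ is $(N-\langle\xi,\pi\rangle)/2$. ∎

By Sauer's lemma, a class of VC dimension at most $V$ has at most $(eN/V)^V$ sign patterns on $N\ge V$ points. Lemma 5 therefore applies to it once $N\ge CV$.

*Proof of the lower bounds in Theorem 1.* It suffices to treat $p=1$ and $\tau=0$. Fix a smooth $\varphi$ that is supported in $(-\frac12,\frac12)^n$ and equals $1$ on $[-\frac14,\frac14]^n$. For a grid $X\subset\varepsilon\mathbb Z^n$ of $N\asymp\varepsilon^{-n}$ points in a chart, the functions
$$f_\xi=c\,\varepsilon^s\sum_{x\in X}\xi_x\,\varphi(y_x),\qquad\xi\in\{\pm1\}^X,\tag{8}$$
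belong to $\mathcal H^s$. Let $F_\xi$ be any fields, and take $N$ to be a large constant multiple of the VC bound.

For fixed $y\in[-\frac14,\frac14]^n$, apply Lemma 5 at the points $x+\varepsilon y$. Each wrong sign costs at least $c\varepsilon^s$, so
$$\mathbb E\sum_{x\in X}|f_\xi-F_\xi|(x+\varepsilon y)\ge c\,\varepsilon^sN/4.$$
Integrating over $y$ gives $\mathbb E\|f_\xi-F_\xi\|_1\gtrsim\varepsilon^s\asymp N^{-s/n}$. The VC bound is $O(md\log m)$ for $L=1$ and $O(m(d+m)\log m)$ for every fixed $L$. ∎

## 5 Edges and Depth

For smooth textures at fixed depth, Theorem 1 says that a parameter has the same value wherever it is spent. We now give two settings in which this fails.

### 5.1 Textures with Edges

An edge meets only about $d^{1-1/n}$ regions of wavelength size, so a neuron in Lemma 3 can place only that many bumps along it. The following lemma, proved in Section B, will show that no other construction does better.

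**Lemma 6.** *Fix a sufficiently small coordinate box and $A>0$. On the box there is a continuous map $\tilde\gamma$ with $|\tilde\gamma-\gamma|\lesssim d^{-A}$ whose values on each slice $\{x_n=t\}$ span a space of dimension $O(d^{1-1/n})$.*

**Theorem 2.** *Fix $n\ge2$, $s>1$ and $L\ge5$, and let $\tau=(md)^{-B}$. Then*
$$\operatorname{err}_1(\mathcal J^s)\asymp\big(m(d^{1-1/n}+m)\log m\big)^{-s/(n-1)}.$$
*On round spheres and flat tori, this also holds for $\tau=0$.*

*Proof.* **Upper bound.** Let $g$ be an edge function. We approximate it on shrinking neighborhoods of the edge and give priority to the coarser approximations. Put
$$\rho_*=N_{n-1}^{-1/(n-1)},\qquad\rho_0=(md)^{-1/n},\qquad\rho_j=\max\big(\rho_{j-1}^{(1+s)/2},\rho_*\big).$$
Since $(md)^{-3}\le\rho_*\le\rho_0$, we have $\rho_J=\rho_*$ for some $J=O(1)$. Let $a_j=C\rho_j^s$.

Theorem 1(a) gives a field $F_0$ with $|F_0-g|\le a_0$ everywhere. For $j\ge1$, decrease $m$ and $d$ until $N_{n-1}^{-1/(n-1)}\asymp\rho_j$. This is possible because each unit step changes $N_{n-1}$ by a bounded factor. Proposition 1 then gives $F_j$ with $|F_j-g|\le a_j$ within distance $c\rho_j$ of $Z$. For large $md$ we have $6a_{j-1}\le c\rho_j$. By (2), the estimate thus holds wherever $|g|\le3a_{j-1}$.

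With a fourth layer, compute
$$V=\sum_{j=0}^J\Lambda^{J+1-j}\big(\sigma(F_j-a_j)-\sigma(-F_j-a_j)\big).$$
Consider a point with $|g|>3a_J$, and let $j$ be the first index with $|g|>3a_j$. The fields $F_0,\dots,F_j$ are accurate at this point. Their brackets therefore vanish or have the sign of $g$, and the $j$-th bracket has modulus at least $a_j$. The later brackets are bounded by a power of $md$. If $\Lambda$ is a sufficiently large power of $md$, then $V$ has the sign of $g$ and $|V|\ge1$.

The fifth layer outputs $\sigma(V)-\sigma(V-1)\in[0,1]$. This equals $\mathbf 1_{\{g>0\}}$ outside $\{|g|\le3a_J\}$, a set of volume $O(a_J)$ by (2). The width and the tolerance are handled as in Section 4.2.

**Lower bound.** Fix a smooth function $g_0$ that has a zero and satisfies $|g_0|+|\nabla g_0|\ge2$. As $C_0$ is large, $\|g_0\|_{C^s}\le C_0-1$. Near a zero, choose coordinates with $x_n=g_0$. Let $X$ be a grid of $N\asymp\varepsilon^{-(n-1)}$ points in $\{x_n=0\}$, and define $f_\xi$ by (8). For small $c$, each $g_\xi=g_0+f_\xi$ is an edge function. It has the sign $\xi_x$ at the points
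$$x+(\varepsilon y,t),\qquad y\in[-\tfrac14,\tfrac14]^{n-1},\quad|t|<c\,\varepsilon^s.\tag{9}$$

If $m\ge d$, put $\tilde\gamma=\gamma$. If $m<d$, then $\tau\ge d^{-2B}$, and we may take $\tilde\gamma$ from Lemma 6 on the box and $\tilde\gamma=\gamma$ elsewhere. In that case the network has only $O(d^{1-1/n})$ linearly independent inputs on each slice. In both cases, the functions $h_\theta\circ\tilde\gamma-\frac12$ have VC dimension $O(N_{n-1})$ on each slice.

Take $N$ to be a large constant multiple of $N_{n-1}$. Apply Lemma 5 at the points (9) for fixed $(y,t)$. Each wrong sign costs at least $\frac12$. Integrating over $y$ and $t$ gives an expected error of at least a constant times $\varepsilon^s\asymp N_{n-1}^{-s/(n-1)}$.

On a sphere, take $g_0$ to be a multiple of the height function. The slices lie in $(n-1)$-spheres, on which $E_d$ restricts to polynomials of degree $O(\omega)$. On a flat torus, take $g_0$ to be a plane wave. The slices lie in translates of a closed subtorus, on which $E_d$ restricts to trigonometric polynomials of degree $O(\omega)$. In both cases $\gamma$ itself spans $O(\omega^{n-1})$ dimensions on each slice, so no perturbation is needed. ∎

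On a surface, a budget of $W$ parameters thus gives the error $(W\log W)^{-s}$ when $d\le m$. If the width stays bounded and the budget goes to eigenfunctions, the error is only $W^{-s/2}$.

### 5.2 Deep Fields

In a network of depth $L$, a first-layer weight can contribute about $L$ to the VC dimension [1]. One might therefore expect a term $mdL$. A polynomial tolerance rules this out.

**Theorem 3.** *Fix $s>0$ and $1\le p\le\infty$. For all sufficiently large $L$ and $\tau=(mdL)^{-B}$,*
$$\big((md+m^2L^2)\log(mdL)\big)^{-s/n}\lesssim\operatorname{err}_p(\mathcal H^s)\lesssim(md+m^2L^2)^{-s/n},$$
*with constants independent of $L$.*

*Proof.* **Upper bound.** Theorem 1(a) gives $(md)^{-s/n}$, so it remains to reach $(mL)^{-2s/n}$. Use only the first $d_0$ eigenfunctions, which embed $\mathcal M$ smoothly [2]. Cover $\mathcal M$ by finitely many open sets $U_a$ on which $\pi_a\circ\gamma$ is a chart, for linear maps $\pi_a$. Let $\chi_a$ be a subordinate partition of unity. On $U_a$ we have $\chi_af=f_a\circ\pi_a\circ\gamma$, where $f_a$ is compactly supported and bounded in $C^s(\mathbb R^n)$.

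By [17], an MLP $h_a$ approximates $f_a$ within $O((mL)^{-2s/n})$ on a cube containing a neighborhood of $\pi_a\gamma(\mathcal M)$. Fix an MLP $w_a\ge0$ that is at least $1$ near $\gamma(\operatorname{supp}\chi_a)$ and vanishes near $\gamma(\mathcal M\setminus U_a)$. Clip $h_a(\pi_az)$ to the interval $[-w_a(z),w_a(z)]$, and sum over $a$. On $U_a$ the interval contains the value of $\chi_af$, so clipping does not increase the error. Off $U_a$ it gives zero.

At a perturbed input, the total error is $O((mL)^{-2s/n}+\tau^{\min(s,1)})$. The width is $O(m)$ and the depth is $L+O(1)$, so rescaling $m$ and $L$ completes the bound.

**Lower bound.** If $m\ge d$, the VC dimension is $O(m^2L^2\log(mL))$ and Section 4.3 applies directly. Let $m<d$. We can write $h_\theta(z)=h'(Qz)$, where $Q\in\mathbb R^{m\times d}$ has orthonormal rows and $h'$ is an MLP with $m$ inputs. Round the entries of $Q$ to multiples of $c\tau/d^2$ to obtain $Q'$, and put
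$$\tilde\gamma=\gamma+Q^\top(Q'-Q)\gamma.$$
Since $|\gamma|\lesssim\sqrt d$, we have $|\tilde\gamma-\gamma|\le\tau$. Moreover, $h_\theta\circ\tilde\gamma=h'(Q'\gamma)$.

It therefore suffices to bound the error of the functions $h'(Q'\gamma)$ from below. There are at most $\exp(Cmd\log(mdL))$ matrices $Q'$. For each, the VC dimension is at most $V=Cm^2L^2\log(mL)$. The logarithm of the number of sign patterns on $N\ge V$ points is thus at most
$$Cmd\log(mdL)+V\log(eN/V).$$
This is at most $N/8$ when $N$ is a large multiple of $(md+m^2L^2)\log(mdL)$. The argument of Section 4.3 finishes the proof. ∎

## 6 Conclusion

**Discussion.** Our theorems concern what a field can represent. They do not show that training finds these representations, whose weights are polynomially large. They apply to mesh eigenfunctions only when the discretization error is below the tolerance.

In the ablation of [7], the four models with at least 64 eigenfunctions rank in the order of their parameter counts. This is consistent with Theorem 1, although an asymptotic worst-case result cannot predict individual experiments.

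Some cases remain open. For one hidden layer, a logarithmic gap is left, as in the Euclidean problem [11]. We have not determined the order for two hidden layers with $m>d$. We also do not know whether the tolerance can be removed from Theorem 3, or from Theorem 2 on general manifolds.

**Conclusion.** For smooth textures at fixed depth, eigenfunctions and neurons multiply, and the number of parameters determines the error up to a logarithm. For fields with polynomial tolerance, edges and growing depth both favor the network. In these classes, a worst-case advantage of eigenfunctions per parameter cannot come from expressive power once $d$ and $m$ exceed fixed thresholds.

## References

1. Bartlett, P.L., Harvey, N., Liaw, C., Mehrabian, A.: Nearly-tight VC-dimension and pseudodimension bounds for piecewise linear neural networks. JMLR 20 (2019)
2. Bates, J.: The embedding dimension of Laplacian eigenfunction maps. Appl. Comput. Harmon. Anal. 37 (2014)
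3. Baum, E.B.: On the capabilities of multilayer perceptrons. J. Complexity 4 (1988)
4. Chen, M., Jiang, H., Liao, W., Zhao, T.: Efficient approximation of deep ReLU networks for functions on low dimensional manifolds. NeurIPS (2019)
5. Geller, D., Mayeli, A.: Continuous wavelets on compact manifolds. Math. Z. 262 (2009)
6. Henriksen, M., Isbell, J.R.: Lattice-ordered rings and function rings. Pacific J. Math. 12 (1962)
7. Koestler, L., Grittner, D., Moeller, M., Cremers, D., Lähner, Z.: Intrinsic neural fields: Learning functions on manifolds. ECCV (2022). arXiv:2203.07967
8. Kolmogorov, A.N., Tikhomirov, V.M.: ε-entropy and ε-capacity of sets in function spaces. Uspekhi Mat. Nauk 14 (1959)
9. Lu, J., Shen, Z., Yang, H., Zhang, S.: Deep network approximation for smooth functions. SIAM J. Math. Anal. 53 (2021)
10. Maiorov, V., Ratsaby, J.: On the degree of approximation by manifolds of finite pseudo-dimension. Constr. Approx. 15 (1999)
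11. Mao, T., Siegel, J.W., Xu, J.: Approximation rates for shallow ReLU$^k$ neural networks on Sobolev spaces via the Radon transform. arXiv:2408.10996
12. Montanari, A., Zhong, Y.: The interpolation phase transition in neural networks: Memorization and generalization under lazy training. Ann. Statist. 50 (2022)
13. Ortega-Cerdà, J., Pridhnani, B.: Beurling–Landau's density on compact manifolds. J. Funct. Anal. 263 (2012)
14. Petersen, P., Voigtlaender, F.: Optimal approximation of piecewise smooth functions using deep ReLU neural networks. Neural Networks 108 (2018)
15. Shen, Z., Yang, H., Zhang, S.: Optimal approximation rate of ReLU networks in terms of width and depth. J. Math. Pures Appl. 157 (2022)
16. Tancik, M., et al.: Fourier features let networks learn high frequency functions in low dimensional domains. NeurIPS (2020)
17. Yang, Y.: On the optimal approximation of Sobolev and Besov functions using deep ReLU neural networks. Appl. Comput. Harmon. Anal. (2025). arXiv:2409.00901
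18. Yang, Y., Zhou, D.-X.: Optimal rates of approximation by shallow ReLU$^k$ neural networks and applications to nonparametric regression. Constr. Approx. (2024)
19. Yarotsky, D.: Error bounds for approximations with deep ReLU networks. Neural Networks 94 (2017)
20. Zheng, J., Ramasinghe, S., Li, X., Lucey, S.: Trading positional complexity vs. deepness in coordinate networks. ECCV (2022)

## Supplementary Material

We prove the spectral approximation estimates (Section A), the bound on slices (Section B), and the elementary estimate used for decoding (Section C).

### A Spectral Approximation

*Proof of Lemma 1.* For $\vartheta\in C_c^\infty(\mathbb R)$ and $\nu\ge1$, the kernel $K_\nu$ of $\vartheta(\Delta/\nu^2)$ satisfies
$$|\nabla^j_{\mathbf p}K_\nu(\mathbf p,\mathbf q)|\le C_{j,A}\,\nu^{n+j}\big(1+\nu\operatorname{dist}(\mathbf p,\mathbf q)\big)^{-A}$$
for all $j$ and $A$ [5]. Hence $\|\nabla^j\vartheta(\Delta/\nu^2)f\|_\infty\lesssim\nu^j\|f\|_\infty$.

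Choose $\vartheta$ supported in $(-1,1)$ and equal to $1$ near $0$, and let $S=\vartheta(\Delta/\omega^2)$. Its range lies in $E_d$. Write $\vartheta(t/4)-\vartheta(t)=t^\ell\vartheta_1(t)$ with $\vartheta_1\in C_c^\infty(\mathbb R)$. With $\nu_i=2^i\omega$,
$$f-Sf=\sum_{i\ge0}\nu_i^{-2\ell}\,\vartheta_1(\Delta/\nu_i^2)\,\Delta^\ell f.$$
Summing the geometric series gives (1).

Now let $\|f\|_{C^s}\le1$ and $2\ell>\lceil s\rceil$. Mollify $f$ in charts at scale $1/\omega$, using a kernel with sufficiently many vanishing moments. This gives $f_1$ with
$$\|f-f_1\|_\infty\lesssim\omega^{-s},\qquad\|f_1\|_{C^s}\lesssim1,\qquad\|f_1\|_{C^{2\ell}}\lesssim\omega^{2\ell-s}.$$
For $u=Sf_1$, inequality (1) gives $\|\nabla^j(f_1-u)\|_\infty\lesssim\omega^{j-s}$ for $j\le\lceil s\rceil$. By interpolation, $\|f_1-u\|_{C^s}\lesssim1$. Both claims follow. ∎

### B Eigenfunctions on Slices

*Proof of Lemma 6.* Take a cutoff $\chi$ that equals $1$ on the box and is supported in the chart and in $(-\pi,\pi)^n$. Let $i\le d$, and let $\zeta\in\mathbb Z^n$ satisfy $|\zeta|\ge C_1\omega$. For large $C_1$, its cotangent norm satisfies $|\zeta|_x^2-\lambda_i\gtrsim|\zeta|^2$ on the support of $\chi$.

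For a smooth amplitude $a$ with support in that of $\chi$, put $b=a/(|\zeta|_x^2-\lambda_i)$. The product rule gives
$$(\Delta-\lambda_i)\big(be^{-\mathrm i\zeta\cdot x}\big)=(a-a')e^{-\mathrm i\zeta\cdot x},\qquad\|a'\|_{C^j}\le C_j|\zeta|^{-1}\|a\|_{C^{j+2}}.$$
The left side is orthogonal to $\phi_i$. So replacing $a$ by $a'$ does not change $\int\phi_i\,ae^{-\mathrm i\zeta\cdot x}\,d\mathrm{vol}$. Start with $\chi$ divided by the volume density, and iterate. The Fourier coefficient of $\chi\phi_i$ at $\zeta$ is then $O(|\zeta|^{-A'})$ for every $A'$, uniformly in $i\le d$.

Let $\tilde\gamma$ be the partial Fourier sum of $\chi\gamma$ over $|\zeta|<C_1\omega$. On the box, $|\tilde\gamma-\gamma|\lesssim\sqrt d\,\omega^{n-A'}$, which is $O(d^{-A})$ for large $A'$. For fixed $x_n$, the map $\tilde\gamma$ is a trigonometric polynomial in the other variables with $O(\omega^{n-1})$ vector coefficients. Its values lie in the span of their real and imaginary parts. ∎

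### C The Decoding Layer

**Lemma 7.** *Let $0<\alpha\le1$ and $q\ge1$. Suppose that, on a fixed box in $\mathbb R^{n+2}$, the function $\Phi$ is $O(1)$ and $\alpha$-Hölder with constant $O(q)$. Then one hidden layer of width $O(m)$, with weights polynomial in $m$, approximates $\Phi$ uniformly within $O(q\,m^{-\alpha/(2n+6)})$.*

*Proof.* Extend $\Phi$ to a periodic function with the same bounds, and let $\nu=\lfloor m^{1/(2n+6)}\rfloor$. Convolution with a Jackson kernel gives a trigonometric polynomial of degree $O(\nu)$ within $O(q\nu^{-\alpha})$ of $\Phi$. It is a sum of $O(\nu^{n+2})$ sinusoids with bounded coefficients.

Each sinusoid is an $O(\nu)$-Lipschitz function of one linear form. Its piecewise linear interpolant with about $m/\nu^{n+2}$ knots needs that many neurons and has error $O(\nu^{n+3}/m)$. The sum of these errors is $O(\nu^{2n+5}/m)=O(1/\nu)$. ∎
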